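# A SHARP DIVERGENCE CONDITION FOR THE LAGRANGE MULTIPLIERS THEOREM IN SCALES OF NORMS

Claude

*Autonomous unpublished manuscript*

## Introduction

Altman [1] obtained tangent directions and Lagrange multipliers for a constraint $Px=0$ in Fréchet spaces from estimates along one vector at each point, a solution $h$ of Newton's equation $P'(x)h=-Px$. His bound for $h$ may lose any number of derivatives. His bound for the second derivative loses none, and comes with a divergence condition:

$$\max_{0\le t\le1}\|P''(x+th)(h,h)\|_i\le C_i\|Px\|_i,\qquad \sum_{n}1\big/\max_{i\le n}C_i=\infty. \tag{$*$}$$

We determine how far $(*)$ can be relaxed in spaces with a continuous scale of interpolating norms, such as $C^\infty$ with the Sobolev norms. We keep Altman's bound for $h$. For every $\delta\in(0,1]$ we let the second derivative lose $\delta$ derivatives, with a constant of size $\exp\exp(C_k/\delta)$ in the norms of order at most $k$, where $(C_k)$ is nondecreasing. The multiplier theorem then holds for all such constraints with surjective derivative if and only if $\sum 1/C_k=\infty$.

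The main work is the example which proves necessity. It is a smooth mapping whose derivative is onto everywhere and has a nontrivial kernel, but whose zero set is a single point. The example also shows that the theorems of [1] become false if the right-hand side of the inequality in $(*)$ is replaced by $\|Px\|_{i+1}$.

## 1. Tangent directions in scales of norms

By a *scale* we mean a real Fréchet space defined by norms $\|\cdot\|_a$, nondecreasing in the real parameter $a\ge0$, such that

$$\|x\|_{\gamma a}\le K(a,\gamma)\,\|x\|_0^{1-\gamma}\|x\|_a^{\gamma},\qquad 0<\gamma<1. \tag{1.1}$$

The smooth functions on a closed manifold form a scale with the Sobolev norms. So does the space $s$ of rapidly decreasing sequences, with $\|z\|_a=\sup_{n\ge1}n^a|z_n|$. Products carry the maximum norms. The letter $K$ denotes constants which may change from line to line.

Let $X,Y$ be scales. Let $P\colon X\to Y$ be continuous, with first and second directional derivatives which are jointly continuous in the point and the directions. Suppose that $Px_0=0$.

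DEFINITION 1.1 (see [1]). A nonzero $\xi\in\ker P'(x_0)$ is a *tangent direction* if for all small $t$ the equation $P(x_0+t\xi+\eta(t))=0$ has a solution with $\|\eta(t)\|_0=o(t)$.

Let $\boldsymbol B$ be the class of continuous increasing functions $B$ on $[0,\infty)$ which vanish only at $0$ and satisfy $\int_0^1u^{-1}B(u)\,du<\infty$. Fix numbers $0<C_0\le C_1\le\dots$ We assume that to each $x$ in a neighborhood $U$ of $x_0$ there is assigned $h=h(x)\in X$ with the following properties.

(i) $P'(x)h=-Px$.

(ii) $\|h\|_k\le B_k(\|Px\|_{k+p(k)})$ for $k=0,1,\dots$, where $B_k\in\boldsymbol B$, the $p(k)\ge0$ are integers, and $B_0$ is linear.

(iii) For $k=0,1,\dots$, $0\le a\le k$ and $0<\delta\le1$,

$$\max_{0\le t\le1}\|P''(x+th)(h,h)\|_a\le K_k\exp\exp(C_k/\delta)\,\|Px\|_{a+\delta}.$$

Here $B_k$, $p(k)$ and $K_k$ do not depend on $x$, and their growth in $k$ is unrestricted. Conditions (i) and (ii) are those of [1].

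THEOREM 1.1. *Suppose that* (i)–(iii) *hold and that*

$$\sum_{k=0}^\infty 1/C_k=\infty. \tag{1.2}$$

*Then every nonzero $\xi\in\ker P'(x_0)$ is a tangent direction, and one can choose $\eta(t)$ so that $\eta(t)/t\to0$ in all the norms of $X$.*

*Proof.* Start the iteration of the Appendix at $z_0=x_0+t\xi$. By Taylor's formula, $\|Pz_0\|_b=O(t^2)$ for every $b$. By Theorem A, for small $t$ the iteration converges to a zero $z_0+\eta(t)$ of $P$. The iteration does not depend on the index $m$ of that theorem. Hence $\|\eta(t)\|_m=O(|t|^{9/5})$ for every $m$. ∎

In Banach spaces, Lusternik's theorem [9] needs no second derivative. Neither do the surjection theorems in Fréchet spaces of Ekeland [2], Huynh and Théra [6], Ivanov and Zlateva [7], and Ekeland and Séré [3]. These assume estimates for the linearized equation with an arbitrary right-hand side. The Nash–Moser theorem [5] assumes tame estimates for $P$ and its derivatives in all directions. Theorem 1.1 uses neither kind of estimate. Unlike Altman's theorem, it does use (1.1).

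## 2. A constraint without tangent directions

Put $\lambda_i=2^{4^i}$ for $i\ge1$. Let $\Lambda$ be the space of real sequences for which $\|x\|_a=\sup_i\lambda_i^a|x_i|$ is finite for all real $a$.

Let $T\colon\mathbb R\to(0,\infty)$ be a decreasing $C^1$ bijection such that $T(0)=1$ and $\log T$ is convex. In particular $T$ is convex and $T'<0$.

THEOREM 2.1. *There exist a $C^\infty$ mapping $P\colon\mathbb R\times\Lambda\to\Lambda$ and a number $\rho>0$ with the following properties.*

(a) *The only zero of $P$ is $(0,0)$, and $P'(0,0)$ is the projection onto $\Lambda$. The partial derivative $P_x'(\tau,x)$ is an automorphism of $\Lambda$ at every point.*

(b) *For $|\tau|<\rho$, $\|x\|_0<\rho$ and $0\le t\le1$, put*

$$y=P(\tau,x),\qquad h=-P_x'(\tau,x)^{-1}y,\qquad R=P''_{xx}(\tau,x+th)(h,h).$$

*Then $\|h\|_a\le2\|y\|_a$ and $\|R\|_a\le\|y\|_a$ for all $a\le0$.*

(c) *For every $A>0$ there is a constant $K$ such that, for all these $\tau,x,t$ and all $0\le a<a+\delta\le A$,*

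$$\|h\|_a+\|R\|_a\le K\exp\exp\Big(\frac{14}{\delta\,|T'(A)|}\Big)\|y\|_{a+\delta}.$$

*Proof.* **Step 1. Construction.** The inverse $S=T^{-1}$ is $C^1$, convex and decreasing, with $S(1)=0$ and $S(0+)=\infty$. Since $\log T$ is convex, the positive function $\omega(v)=v|S'(v)|$ is nonincreasing. For real $n>0$ put

$$\theta_i(n)=\lambda_i^{-S(n/i)},\qquad\text{and let }\theta_i(0)=0.$$

Each $\theta_i$ is an increasing bijection of $[0,\infty)$, with $\theta_i(iT(a))=\lambda_i^{-a}$ and in particular $\theta_i(i)=1$. For fixed $n$, the sequence $\theta(n)=(\theta_i(n))_i$ belongs to $\Lambda$.

We shall build a nonlinearity which turns any coordinate $\lambda_l^{-r}$ between $\theta_l(1)$ and $1$ into a later coordinate of size at least $\lambda_i^{-r}$. This will exclude solutions. At the same time it will raise $\theta(n)$ only to about $\theta(n+1)$, and this will give (c).

For $1\le l<i$ and $u=\theta_l(n)\ge0$, define

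$$f_{il}(u)=\begin{cases}\min\{u^{4^{i-l}},\ \theta_i(n+1)\}&\text{if } n\ge1 \text{ and } 2n(i-l)\ge l,\\ 0&\text{otherwise.}\end{cases}$$

Note that $u^{4^{i-l}}=\theta_i(ni/l)$. We claim that

$$f_{il}(u)/u^2\ \text{ is nondecreasing on }(0,\infty). \tag{2.1}$$

The set where $f_{il}>0$ is a half-line, and $f_{il}$ is continuous on it. The claim is clear where the first term of the minimum is the smaller. The second term is the smaller when $(n+1)/i\le n/l$. There

$$\frac{d}{dn}\log_2\frac{\theta_i(n+1)}{\theta_l(n)^2}=\frac{4^i}{n+1}\,\omega\Big(\frac{n+1}{i}\Big)-\frac{2\cdot4^l}{n}\,\omega\Big(\frac nl\Big)\ge0,$$

because $4^i\ge4\cdot 4^l$ and $n+1\le2n$. This proves (2.1). Consequently $f_{il}(u)$ and $f_{il}(u)/u$ are also nondecreasing.

Fix a nonnegative $\varphi\in C_c^\infty(1,2)$ with integral $1$, and put $g_{il}(\zeta)=\int f_{il}(|\zeta|v)\varphi(v)\,dv$. This even function vanishes near $0$. For $\zeta>0$ it equals $\int f_{il}(z)\varphi(z/\zeta)\zeta^{-1}dz$. Differentiating the kernel, we see that $g_{il}$ is smooth and that

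$$f_{il}(|\zeta|)\le g_{il}(\zeta)\le f_{il}(2|\zeta|),\qquad |g_{il}^{(m)}(\zeta)|\le c_m\frac{f_{il}(2|\zeta|)}{(2|\zeta|)^m}\quad(\zeta\neq0), \tag{2.2}$$

where $c_m$ depends only on $m$ and $\varphi$. Put $D=\max(1,c_0,c_1,c_2)$. Our mapping is

$$P(\tau,x)=x-G(x)-\tau^2\theta(2),\qquad G_i(x)=\sum_{l<i}g_{il}(x_l).$$

**Step 2. Smoothness.** Given $a\ge0$ and an integer $m\ge0$, choose $b$ so large that $b-1\ge2a+2$ and $4^{1/(2T(b-1))}\ge2m$. We claim that on every set where $\|x\|_b$ is bounded,

$$|g^{(m)}_{il}(x_l)|\le K\lambda_i^{-a-1}\qquad\text{for all } l<i. \tag{2.3}$$

Write $u=2|x_l|=\lambda_l^{-r}=\theta_l(n)$, so that $n=lT(r)$. By (2.2) it suffices to estimate $f_{il}(u)/u^m$ when $f_{il}(u)>0$.

If $r\ge b-1$, then $i-l\ge l/(2n)\ge1/(2T(b-1))$, so $4^{i-l}\ge2m$. Hence

$$f_{il}(u)/u^m\le u^{4^{i-l}/2}=\lambda_i^{-r/2}\le\lambda_i^{-a-1}.$$

If $r<b-1$, then $\lambda_l^{1-b}<u\le2\|x\|_b\lambda_l^{-b}$. Thus $l$ lies in a fixed finite set, $u$ lies in a fixed compact subset of $(0,\infty)$, and $n$ is bounded by some $n^*$. Hence $f_{il}(u)/u^m\le K\theta_i(n^*+1)$, and (2.3) follows because $\theta(n^*+1)\in\Lambda$.

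By (2.3), $G$ maps $\Lambda$ into $\Lambda$. Its formal derivative of order $m$ is bounded from $\|\cdot\|_0$ to $\|\cdot\|_a$, locally uniformly in $x$, for all $m$ and $a$. Taylor's formula in each coordinate now shows that $G$ is $C^\infty$, with quadratic remainder estimates for every derivative in every norm. In particular, all derivatives are continuous Fréchet derivatives.

**Step 3. Proof of (a).** We have $G(0)=0$ and $G'(0)=0$, which gives $P'(0,0)$.

For $z\in\Lambda$, the triangular system $v-G'(x)v=z$ has a unique solution among all sequences. By (2.3), the numbers $H_i=\max(\|z\|_0,|v_1|,\dots,|v_i|)$ satisfy $H_i\le(1+Ki/\lambda_i)H_{i-1}$. Hence $v$ is bounded, and then $v-z\in\Lambda$ by (2.3) again. So $I-G'(x)$ is bijective, and it is an automorphism by the open mapping theorem.

Suppose that $|x_l|=\theta_l(n)$ with $1\le n\le l$, and put $l^*=l+\lfloor l/n\rfloor>l$. Then $l/2\le n(l^*-l)\le l$, and so $nl^*/l\le n+1$. The definition of $f_{il}$ and (2.2) give

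$$G_{l^*}(x)\ge|x_l|^{4^{l^*-l}},\qquad G_i(x)\ge\theta_i(n)\quad\text{for all } i\ge l^*. \tag{2.4}$$

Now let $P(\tau,x)=0$. If $\tau=0$, then $x=0$ by induction on the coordinates. Suppose that $\tau\ne0$. Then $x_i\ge G_i(x)$ and $x_i\ge\tau^2\theta_i(2)$ for all $i$. Since $S(1/i)-S(2/i)\ge\omega(2)\log2$, the ratio $\theta_i(2)/\theta_i(1)$ tends to infinity. Therefore $\theta_l(1)\le x_l\le1$ for all $l$ from some $l_0$ on.

Write $x_{l_0}=\lambda_{l_0}^{-r}$. By (2.4), if $l\ge l_0$ and $x_l\ge\lambda_l^{-r}$, then $x_{l^*}\ge\lambda_{l^*}^{-r}$. Thus $x_l\ge\lambda_l^{-r}$ for infinitely many $l$, which contradicts $x\in\Lambda$.

**Step 4. Proof of (b).** Choose $\rho\le1/14$ so small that $\rho\|\theta(2)\|_0\le1$ and $D\sum_{d\ge1}(14\rho)^{4^d-2}\le\rho$. By (2.2),

$$\sum_{l<i}|g_{il}^{(m)}(z_l)|\le\rho\qquad\text{for } \|z\|_0\le7\rho,\quad m=0,1,2.$$

Hence $\|y\|_0\le3\rho$. For $a\le0$ and $l<i$ we have $\lambda_i^a\le\lambda_l^a$, so the equation $h=-y+G'(x)h$ gives $\|h\|_a\le2\|y\|_a$. In particular,

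$$\|h\|_0\le2\|y\|_0\le6\rho,\qquad \|x+th\|_0\le7\rho\le1/2. \tag{2.5}$$

It follows that $\|R\|_a\le\rho\|h\|_0\|h\|_a\le\|y\|_a$.

**Step 5. An a priori bound.** From now on $b=a+\delta\le A$, and the constants depend on $A$ but not on $a,\delta,\tau,x,t$. Write $G=G(x)$ and $|x_l|=\theta_l(n_l)$, so that $0\le n_l\le l$.

If $n_l<1$, then $\lambda_l^b|x_l|\le\|\theta(1)\|_A$. If $n_l\ge1$, the first inequality of (2.4) gives

$$(\lambda_l^b|x_l|)^{4^{i-l}}\le\max(1,\|G\|_b)\qquad\text{for } l\le i\le l^*. \tag{2.6}$$

Taking $i=l+1$, we obtain $\|x\|_b\le K+\|G\|_b^{1/4}$. On the other hand, $\|G\|_b\le\|x\|_b+\|\theta(2)\|_A+\|y\|_b$. These two inequalities imply $\|G\|_b\le K(1+\|y\|_b)$. We deduce that

$$\lambda_i^b\,\theta_i(n_l)\le K(1+\|y\|_b)\qquad\text{for all } i\ge l. \tag{2.7}$$

Indeed, for $n_l<1$ the left side is at most $\|\theta(1)\|_A$. For $n_l\ge1$ and $i\ge l^*$, use the second inequality of (2.4). For $n_l\ge1$ and $l\le i<l^*$, use $\theta_i(n_l)\le\theta_i(n_li/l)=|x_l|^{4^{i-l}}$ and (2.6).

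**Step 6. A majorant for $h$ and $R$.** The function $S'$ is continuous and nonzero on $[T(A),8]$. Hence, as $i\to\infty$, uniformly for $iT(A)\le N\le i$ and $0\le c\le7$,

$$\theta_i(N+c)=\theta_i(N)\,q^{\,c+o(1)},\qquad\text{where } q=\lambda_i^{|S'(N/i)|/i}\ge2^{|S'(1)|4^i/i}.$$

So there is an integer $i_0=i_0(A)$ such that, for $i\ge i_0$ and all these $N$,

$$4Di\,\theta_i(N+c)\le\theta_i(N+c+1),\qquad c=0,\dots,6, \tag{2.8}$$

$$2Di\sqrt{\theta_i(N+2)\,\theta_i(N+5)}\le\theta_i(N+4). \tag{2.9}$$

Put

$$N_i=\max(i_0,\ iT(b),\ n_1,\dots,n_i),\qquad E_i(c)=\theta_i(N_i+c).$$

For $i\ge i_0$, inequalities (2.8) and (2.9) apply with $N=N_i$. For $i<i_0$ we have $E_i(c)\ge1$. In both cases $2|x_i|\le E_i(1)$. Since $N_i$ is nondecreasing in $i$,

$$f_{il}(E_l(c))\le E_i(c+1)\qquad\text{for } l<i. \tag{2.10}$$

Moreover, (2.7) and the definition of $N_i$ give

$$1\le\lambda_i^bE_i(0)\le K(1+\|y\|_b). \tag{2.11}$$

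Let $\beta=\min(1,2\|y\|_b)$. For $i\ge i_0$ we have $|y_i|\le\frac12\beta E_i(4)$. If $\beta<1$, this follows from $|y_i|\le\frac12\beta\lambda_i^{-b}$ and (2.11). If $\beta=1$, it follows from (2.8), because (2.2) and (2.10) give

$$|y_i|\le|x_i|+G_i+\theta_i(2)\le(i+1)E_i(2).$$

We prove by induction on $i$ that

$$|h_i|\le\beta E_i(4). \tag{2.12}$$

For $i<i_0$ this holds because $\|h\|_0\le\beta$ by (2.5). Let $i\ge i_0$, and assume (2.12) for all $l<i$. By (2.2), (2.1) and (2.10),

$$|g_{il}'(x_l)h_l|\le D\beta\,\frac{f_{il}(E_l(1))}{E_l(1)}\,E_l(4)\le D\beta\sqrt{f_{il}(E_l(1))\,f_{il}(E_l(4))}\le D\beta\sqrt{E_i(2)E_i(5)}.$$

By (2.9), the sum of these terms over $l<i$ is at most $\frac12\beta E_i(4)$. Adding $|y_i|$ proves (2.12).

Next, $2|x_l+th_l|\le E_l(5)$ for every $l$. This follows from (2.5) for $l<i_0$, and from (2.12) and (2.8) for $l\ge i_0$. Thus, for $i\ge i_0$,

$$|R_i|\le D\beta^2\sum_{l<i}\frac{f_{il}(E_l(5))}{E_l(5)^2}\,E_l(4)^2\le Di\,\beta E_i(6)\le\beta E_i(7). \tag{2.13}$$

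**Step 7. Proof of (c).** Put $i_1=7/(\delta|T'(A)|)$, and let $i\ge\max(i_0,i_1)$. Since $S$ is convex and $N_i/i\ge T(A)$,

$$S\Big(\frac{N_i}{i}\Big)-S\Big(\frac{N_i+7}{i}\Big)\le\frac{7}{i\,|T'(A)|}\le\delta.$$

Hence $\lambda_i^aE_i(7)\le\lambda_i^bE_i(0)$. By (2.11)–(2.13),

$$\lambda_i^a(|h_i|+|R_i|)\le K\beta(1+\|y\|_b)\le3K\|y\|_b.$$

For the remaining indices, (b) gives $\lambda_i^a(|h_i|+|R_i|)\le3\lambda_i^A\|y\|_0$. If $i<i_0$, then $\lambda_i^A\le K$. If $i<i_1$, then $\lambda_i^A=2^{A4^i}\le K\exp\exp(2i_1)$, since $4<e^2$. This proves (c). ∎

The closest earlier example is that of Łojasiewicz and Zehnder [8]. They proved a Nash–Moser theorem in which the norm of order $k$ is estimated by norms of order about $\mu k$, with $\mu<2$, and showed that it fails for $\mu=2$. Our use of powers to carry a coordinate to higher frequencies is in the spirit of their example. Here the profiles $\theta(n)$ make the loss along $h$ smaller than every positive number. Filippenko, Zhou and Wehrheim [4] constructed scale-smooth mappings with surjective derivatives whose zero sets are not manifolds. Their examples are not concerned with bounds such as (b) and (c).

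## 3. The Lagrange multipliers theorem and its limits

A real functional $F$ defined near $x_0$ is called *differentiable at* $x_0$ if there is a continuous linear functional $F'(x_0)$ such that, for every $\xi\in X$,

$$[F(x_0+tz)-F(x_0)]/t\to F'(x_0)\xi\qquad\text{as } t\to0 \text{ and } z\to\xi \text{ in } X.$$

THEOREM 3.1. *For a nondecreasing sequence of positive numbers $C_k$, the following statements are equivalent.*

(A) $\sum1/C_k=\infty$.

(B) *For all scales $X,Y$ and every $P$ as in Section* 1 *satisfying* (i)–(iii), *each nonzero element of $\ker P'(x_0)$ is a tangent direction.*

(C) *For every such $P$ with $P'(x_0)X=Y$, and every $F$ which is differentiable at $x_0$ and has a local minimum there subject to $Px=0$, there is a continuous linear functional $\ell$ on $Y$ with $F'(x_0)=\ell\circ P'(x_0)$.*

*If the series converges, then* (B) *and* (C) *fail for a $C^\infty$ mapping $\mathbb R\times s\to s$ whose derivative is onto everywhere, with $F$ and all $B_k$ linear and with $p(k)=1$.*

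*Proof.* Assume (A). Theorem 1.1 gives (B). For nonzero $\xi\in\ker P'(x_0)$ it also gives feasible points $x_0+t\xi+\eta(t)$, for both signs of $t$, with $\eta(t)/t\to0$ in $X$. At a constrained minimum this forces $F'(x_0)\xi=0$. If $P'(x_0)$ is onto, it is open. So $F'(x_0)$ factors continuously through it, which proves (C).

Now assume that the series converges. Put $d_j=1/C_j-1/C_{j+1}\ge0$. Then $\sum_{j\ge k}d_j=1/C_k$ and $\sum_j(j+1)d_j=\sum_k1/C_k<\infty$. The function

$$T_0(a)=e^{-a}+14e\sum_{j=0}^\infty(j+1)\,d_j\,e^{-a/(j+1)}$$

is a smooth decreasing bijection of $\mathbb R$ onto $(0,\infty)$. It is logarithmically convex, being a positive sum of exponentials. Keeping only the terms with $j\ge k$, we get

$$|T_0'(k+1)|\ge14/C_k. \tag{3.1}$$

Let $a_0>0$ be defined by $T_0(a_0)=1$, and apply Theorem 2.1 with $T(a)=T_0(a+a_0)$.

Write $z\in s$ as a pair $(x,z')$, where $x_i=\lambda_i^{a_0}z_{\lambda_i}$ and $z'$ consists of the other coordinates. Then $x\in\Lambda$ and $\|z\|_a=\max(\|x\|_{a-a_0},\|z'\|_a)$. Define

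$$\widetilde P(\tau,x,z')=(P(\tau,x),z'),\qquad U=\{(\tau,z):|\tau|<\rho,\ \|z\|_{a_0}<\rho\}.$$

The vector $(0,h,-z')$ satisfies (i), and the second derivative along it is $(R,0)$.

Let $0\le a\le k$ and $0<\delta\le1$. If $a\le a_0$, use Theorem 2.1(b) at the level $a-a_0$. If $a>a_0$, use Theorem 2.1(c) at that level with $A=k+1-a_0$, together with (3.1). This proves (iii). The same estimates with $\delta=1$ give (ii), with linear $B_k$ and $p(k)=1$.

The derivative of $\widetilde P$ is onto everywhere, and the origin is its only zero. The vector $(1,0)\in\mathbb R\times s$ lies in $\ker\widetilde P'(0)$ and is therefore a kernel element which is not a tangent direction. The functional $F(\tau,z)=\tau$ has its constrained minimum at the origin and does not vanish on $(1,0)$. Hence it has no multiplier. ∎

COROLLARY 3.2. *Replace $\exp\exp(C_k/\delta)$ in* (iii) *by a function $M(\delta)\ge3$ independent of $k$. Statements* (B) *and* (C) *are true if $\delta\log\log M(\delta)$ is bounded on $(0,1]$. They are false if $\delta\log\log M(\delta)\to\infty$ as $\delta\to0$.*

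*Proof.* In the first case take $C_k$ constant. In the second case, for every $C$ there is a $K$ with $\exp\exp(C/\delta)\le KM(\delta)$ on $(0,1]$. So any of the examples above satisfies the modified hypothesis. ∎

COROLLARY 3.3. *Theorems* 1.1 *and* 2.1 *of* [1] *become false if $C_i\|Px\|_i$ in $(*)$ is replaced by $\|Px\|_{i+1}$. This happens even for a $C^\infty$ mapping whose derivative is onto everywhere, with all $B_k$ linear.*

*Proof.* Apply Theorem 2.1 above with $T(a)=e^{-a}$, and keep only the norms of integer order $i\ge0$. The estimates hold on a ball of the norm $\|\cdot\|_0$, as required in [1]. With $\delta=1$ they give (ii), and $\|R\|_i\le L_i\|y\|_{i+1}$ for some $L_i\ge1$. Multiply the $i$-th norm of the target space by $L_0\cdots L_{i-1}$. The constants $L_i$ become $1$, and (ii) remains valid. As before, $(1,0)$ is not a tangent direction and $F(\tau,x)=\tau$ has no multiplier. ∎

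The divergence condition in $(*)$ itself can always be arranged: repeat the $i$-th seminorm of $Y$ at least $\max_{j\le i}C_j$ times and adjust $p(k)$. Theorem 3.1 shows that the same condition becomes necessary once the constants $C_k$ enter as in (iii).

## Appendix

Under the hypotheses of Section 1, consider Newton's iteration

$$z_{n+1}=z_n+h_n,\qquad h_n=h(z_n),\qquad y_n=Pz_n.$$

The proof below balances quadratic decay in a low norm against growth in high norms, following the method of Moser [10]. Condition (1.2) takes the place of smoothing operators.

THEOREM A. *Suppose that* (i)–(iii) *and* (1.2) *hold. For every sufficiently large integer $m$ there are positive numbers $b,r,\varepsilon_0,K$ with the following property. If $\|z_0-x_0\|_m<r$ and $\|Pz_0\|_b\le\varepsilon_0$, then the sequence $(z_n)$ stays in $U$ and converges in $X$ to a zero $z$ of $P$, with*

$$\|z-z_0\|_m\le K\|Pz_0\|_b^{9/10}.$$

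*Proof.* As long as $z_n\in U$, Taylor's formula and (i) give

$$y_{n+1}=\int_0^1(1-t)\,P''(z_n+th_n)(h_n,h_n)\,dt. \tag{1}$$

We first show that for every integer $a\ge0$ there are $b\ge a$ and $K$, independent of $n$ and $z_0$, such that

$$\|y_n\|_a\le K\exp\big((5/4)^n\big)\|y_0\|_b\qquad\text{whenever } z_0,\dots,z_{n-1}\in U. \tag{2}$$

By (1.2), choose an integer $b$ with $\sum_{k=a+1}^b1/C_k>10$. For $n\ge10C_b$, define

$$\alpha_0=a,\qquad \alpha_{j+1}=\alpha_j+5C_{\lceil\alpha_j\rceil}/n.$$

While $\alpha_j\le b$, the increments are at most $1/2$. So the sequence enters each interval $(k-1,k]$, $a<k\le b$, in its left half, and has at least $n/(10C_k)$ terms in that interval. Summing over $k$ shows that $\alpha_n\le b$. By (1) and (iii),

$$\|y_{n-j}\|_{\alpha_j}\le K\exp(e^{n/5})\,\|y_{n-j-1}\|_{\alpha_{j+1}},\qquad 0\le j<n.$$

Hence $\|y_n\|_a\le K^n\exp(ne^{n/5})\|y_0\|_b$. This implies (2), because $e^{1/5}<5/4$. For the finitely many smaller $n$, use (iii) with $\delta=1$ and enlarge $b$ and $K$.

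By the continuity of $P''$, for every large $m$ there is $r>0$ such that the ball $V=\{\|x-x_0\|_m<2r\}$ lies in $U$ and

$$\|P''(x)(v,v)\|_0\le K\|v\|_m^2\qquad\text{for } x\in V,\ v\in X. \tag{3}$$

Put $J=\max(p(0),\,10m+p(10m))$. If $x\in U$ and $\|Px\|_J\le1$, then (1.1) and (ii) give

$$\|h(x)\|_m\le K\|h(x)\|_0^{9/10}\|h(x)\|_{10m}^{1/10}\le K\|Px\|_J^{9/10}. \tag{4}$$

Take $b$ from (2) with $a=10J$, and put $\varepsilon=\|y_0\|_b$. We claim that, if $\varepsilon$ is small enough, then for all $n$

$$z_n\in V,\qquad \|y_n\|_J\le\varepsilon^{(3/2)^n}. \tag{5}$$

This is true for $n=0$. If it holds up to $n$, then (4) gives

$$\|z_{n+1}-z_0\|_m\le K\varepsilon^{9/10}<r. \tag{6}$$

So the segment from $z_n$ to $z_{n+1}$ lies in $V$. By (1), (3) and (4), $\|y_{n+1}\|_0\le K\|y_n\|_J^{9/5}$. Using (1.1) and (2), we obtain

$$\|y_{n+1}\|_J\le K\|y_{n+1}\|_0^{9/10}\|y_{n+1}\|_{10J}^{1/10}\le K\varepsilon^{1.62\,(3/2)^n}\exp\big((5/4)^n\big),$$

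with $K\ge1$ independent of $n$. The right side is at most $\varepsilon^{(3/2)^{n+1}}$ provided that $eK\varepsilon^{0.12}\le1$. This proves (5).

Finally, for every integer $a$ we have $\|y_n\|_a^2\le K\|y_n\|_0\|y_n\|_{2a}$. By (2) and (5), it follows that $\|y_n\|_a\le2^{-n}$ for large $n$. Since $B_k\in\boldsymbol B$, the series $\sum_nB_k(2^{-n})$ converges. Hence $\sum_n\|h_n\|_k<\infty$ for every $k$, by (ii). Thus $z_n$ converges in $X$ to some $z$. By continuity $Pz=0$, and (6) gives the stated estimate. ∎
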